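\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The spectrum of near-kernel Schwarz and auxiliary space preconditioners for $\mathbf H(\mathbf{curl})$ problems in perforated beams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the operator $\curl\curl+\gamma$, $0<\gamma\le1$, discretised by lowest-order edge elements on beams with holes. The beam is a chain of $N$ subdomains of finitely many shapes, whose overlaps are straight, of fixed width, and touch the Dirichlet boundary. We consider one-level Schwarz, two-level Schwarz with the split near-kernel of Bootland, Dolean, Nataf and Tournier, and the additive Hiptmair--Xu method. We determine every eigenvalue of the preconditioned systems, up to constants independent of $N$, $\gamma$ and the mesh size, from one integer matrix: the Mayer--Vietoris matrix of the chain. Under pure Dirichlet conditions the split near-kernel is always robust. For periodic beams in which each subdomain has connected Dirichlet boundary, the Schwarz spectra are classified, up to boundedly many outliers, by an index $p\in\{0,1,\dots,\infty\}$. In a Dirichlet box whose holes all carry the same boundary condition, only $p=0,1,\infty$ occur. By linking Dirichlet holes with Neumann holes we obtain condition numbers of order $\min\{\gamma^{-1},N^{2p}\}$ for every $p$, and even $\min\{\gamma^{-1},4^N\}$, on domains where every curl-free field is a gradient.
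\end{abstract}

\section{Motivation}
\label{sec:motivation}

We are concerned with the positive Maxwell problem
\begin{equation}
\label{eq:maxwell}
\begin{aligned}
\curl\curl u+\gamma u&=f&&\text{in }\Omega,\\
u\times n&=0&&\text{on }\Gamma_D,\\
(\curl u)\times n&=0&&\text{on }\partial\Omega\setminus\Gamma_D,
\end{aligned}
\end{equation}
where $0<\gamma\le1$ and $\Omega\subset\R^3$ is a long domain with holes. Bootland, Dolean, Nataf and Tournier \cite{BDNT} supplement the one-level additive Schwarz method (AS) with a coarse space of gradients. These are taken either globally (the near-kernel, AS-NK) or cut into pieces by a partition of unity (the split near-kernel, AS-SNK). They enrich the second space with local eigenvectors of GenEO type \cite{GenEO}, and prove that the result is robust in any topology.

Without enrichment, their experiments show very different kinds of behaviour. On a perforated beam made of $N$ subdomains, AS-SNK takes about $15$ iterations for every $N$ tested if the holes carry a Dirichlet condition. If the same holes carry a Neumann condition, it does no better than the one-level method, and GenEO repairs it with exactly $3(N-2)$ vectors. The auxiliary space solver (AMS) of Hiptmair and Xu \cite{HX} deteriorates in both cases. This leads us to ask:
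\begin{quote}
\emph{Which part of the geometry does each of these preconditioners fail to see, and how fast can a repeated pattern of holes make the condition number grow with $N$?}
\end{quote}

The available theory does not decide this. The bounds for AMS in \cite{HP19,HP20}, and for Schwarz methods with a coarse mesh in \cite{OZ}, allow any topology, but their constants depend on the domain in an unspecified way. The bound for AS-SNK in \cite{BDNT} involves the largest eigenvalue of a local problem, which is not estimated there. Spectral coarse spaces \cite{BDNT,MZ} remove the difficulty without describing it. Scalability on chains of subdomains has been analysed for scalar problems and for time-harmonic waves in straight guides \cite{CG,BDKP,DTT}. In product domains the lowest Maxwell modes are the classical transverse electromagnetic ones when the cross-section has holes \cite{CD}, which suggests growth like $N^2$. Betti numbers are also known to count low-energy modes of high-contrast inclusions \cite{WCJ}. We know of no two-sided bounds for these preconditioners on domains of growing topological complexity.

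We answer the question for the perforated beams of Definition~\ref{def:beam}. These are chains of subdomains of finitely many shapes, whose overlaps are straight, of fixed width, and touch $\Gamma_D$. Between the overlaps the holes may branch, knot and link in any way. Our results are the following.
\begin{enumerate}
\item Every eigenvalue for AS, AS-SNK and the additive form of AMS is determined by the integer matrix $B$ that compares cohomology classes of neighbouring subdomains, up to constants independent of $N$, $\gamma$ and the mesh size (Theorem~\ref{thm:spectrum}). The same classes bound, and often determine, the number of GenEO vectors for small $\gamma$ (Theorem~\ref{thm:geneo}).
\item A periodic beam has an index $p\in\{0,1,\dots,\infty\}$. If $p$ is finite, all but boundedly many eigenvalues for AS satisfy
\[
\lambda_k\asymp\gamma+\min\{1,k/N\}^{2p}.
\]
The same holds for AS-NK and AS-SNK when each subdomain has connected Dirichlet boundary (Theorem~\ref{thm:periodic}).
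\item If $\Gamma_D=\partial\Omega$, then AS-SNK is robust for every pattern of holes. In this case, and for a Dirichlet box with Neumann holes, the index is $0$, $1$ or $\infty$ (Theorem~\ref{thm:single}).
\item If Dirichlet holes are linked with Neumann holes, every index occurs. All four methods can then have condition number of order $\min\{\gamma^{-1},N^{2p}\}$ or $\min\{\gamma^{-1},4^N\}$, although the kernel of the curl consists of gradients only (Theorem~\ref{thm:linked}). Even so, when the kernel is of this form, conjugate gradients reach a fixed tolerance in $O(N)$ steps in exact arithmetic (Corollary~\ref{cor:cg}).
\end{enumerate}

Several ideas come from other fields. Small eigenvalues on differential forms were estimated through Mayer--Vietoris and \v Cech complexes by McGowan \cite{McG} and Mantuano \cite{Man}. A finite positive index is, up to normalisation, the reciprocal of a Novikov--Shubin invariant \cite[Chapter~2]{Luck}. Rudd \cite{Rudd} obtains exponentially small eigenvalues on hyperbolic manifolds assembled as chains. Our linked holes imitate the ideal transformers of network theory \cite{Bel}. For the purposes of complexity theory, linear equations have been encoded in two-dimensional complexes \cite{DKPZ} and in the coefficients of the Maxwell system \cite{Aug}.

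Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:spectrum} determines the spectra, and Section~\ref{sec:scaling} derives the scaling laws and compares them with the experiments of \cite{BDNT}. Section~\ref{sec:conclusions} concludes.

\section{Notation and preliminaries}
\label{sec:prelim}

Let $\Omega$ be a bounded Lipschitz polyhedron. Let $\Gamma_D$ be a closed part of $\partial\Omega$, separated from the remainder by disjoint simple closed polygons (possibly none). Let $N\ge3$, $\delta>0$, and $-\infty=s_0<s_1<\dots<s_N=\infty$ with $s_{i+1}-s_i>4\delta$. Writing $\Omega(a,b)=\Omega\cap\{a<x_1<b\}$, we define subdomains, cores and overlaps by
\[
\Omega_i=\Omega(s_{i-1}-\delta,s_i+\delta),\qquad
\Omega_i^\circ=\Omega(s_{i-1}+2\delta,s_i-2\delta),\qquad
O_i=\Omega_i\cap\Omega_{i+1}.
\]

\begin{definition}[Perforated beam]
\label{def:beam}
These data form a \emph{perforated beam} if the following hold.
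\begin{itemize}
\item[(A1)] In a neighbourhood of each slab $|x_1-s_i|\le2\delta$, both $\Omega$ and $\Gamma_D$ are cylinders in the direction $x_1$. Each $\Omega_i$ and each $O_i$ is connected and has Dirichlet boundary of positive area.
\item[(A2)] A tetrahedral base mesh $\mathcal T_0$ resolves $\Gamma_D$ and the planes $x_1=s_i\pm\delta$, $s_i\pm2\delta$. The first homology of $\Omega_i$ is generated by loops in $\Omega_i^\circ$ which avoid all tetrahedra with an edge in $\Gamma_D$.
\item[(A3)] Each $\Omega_i$, with its overlaps, base mesh and Dirichlet boundary, is a translate of a member of a fixed finite list.
\end{itemize}
\end{definition}

By (A1), the condition on loops in (A2) holds as soon as $\mathcal T_0$ is fine enough. The computational mesh is any shape-regular refinement of $\mathcal T_0$, with local size $h$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds whose constants depend only on the list in (A3) and on shape regularity. \emph{They never depend on $N$, $h$ or $\gamma$.} The symbols $\|\cdot\|$ and $|\cdot|$ denote $L^2$ and Euclidean norms, and $\|v\|_{\curl}^2=\|v\|^2+\|\curl v\|^2$.

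Let $V$ be the lowest-order N\'ed\'elec space and $S$ the space of continuous piecewise linear functions, both with vanishing degrees of freedom on $\Gamma_D$. Their interpolation operators are $\Pi$ and $I_h$, and $V(\omega)$, $S(\omega)$ are the spaces of restrictions to $\omega$. The matrix $A$ of \eqref{eq:maxwell} represents the quadratic form
\[
a(v)=\|\curl v\|^2+\gamma\|v\|^2 .
\]
Let $V_i\subset V$ be spanned by the basis functions of the edges in $\overline{\Omega_i}$. Members of $V_i$ vanish on $\Omega_j^\circ$ for $j\ne i$, and no point lies in the supports of more than two of these spaces.

Let $\chi_i(x_1)$ be the continuous partition of unity subordinate to the subdomains which is linear across each overlap. We put $D_iv=\Pi(\chi_iv)$, which multiplies each degree of freedom by the value of $\chi_i$ at the midpoint of the edge. Then $D_iv\in V_i$ vanishes outside $\Omega_i$, and $\sum_iD_iv=v$. On an element, $\chi_i$ differs from a constant by $O(h)$. Inverse inequalities therefore give, element by element,
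\begin{equation}
\label{eq:cutoff}
\|D_iv\|_{\curl}\lesssim\|v\|_{\curl},\qquad
\|\nabla I_h(\chi_iq)\|\lesssim\|q\|_{H^1}.
\end{equation}
By (A1) and (A3), Friedrichs' inequality $\|q\|_\omega\lesssim\|\nabla q\|_\omega$ holds on $S(\omega)$ for $\omega=O_i$ and $\omega=\Omega_i$, and hence for $\omega=\Omega$. We quote two further results, and apply them only on the finitely many shapes in (A3).

\begin{lemma}[Discrete Poincar\'e inequality \cite{FG,Licht}]
\label{lem:poincare}
For every $v\in V(\Omega_i)$ there is a curl-free $v_0\in V(\Omega_i)$ with $\|v-v_0\|_{\Omega_i}\lesssim\|\curl v\|_{\Omega_i}$.
\end{lemma}

\begin{lemma}[Discrete regular decomposition \cite{HP19,HP20}]
\label{lem:regular}
Every $v\in V$ that vanishes outside $\Omega_i$ can be written as $v=\tilde v+\Pi z+\nabla q$, where $\tilde v\in V$, $z\in S^3$ and $q\in S$ vanish outside $\Omega_i$ and
\[
\|h^{-1}\tilde v\|+\|z\|_{H^1}+\|\nabla q\|\lesssim\|v\|_{\curl}.
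\]
\end{lemma}

We now describe the preconditioners. Let $G_0=\nabla S$. The near-kernel $G\supset G_0$ consists of the gradients of \emph{all} continuous piecewise linear functions, with the degrees of freedom on $\Gamma_D$ then set to zero. This reading of the definition in \cite{BDNT} agrees with the dimensions tabulated there, which count all mesh nodes; see Remark~\ref{rem:G0} for the alternative. The split near-kernel is $V_G=\sum_iD_iG\supset G$.

Let $V_0\subset V$ be a coarse space with basis matrix $Z$ and $a$-orthogonal projection $P_0$, and let $R_i$ select the degrees of freedom of $V_i$. The Schwarz preconditioner of \cite{BDNT} is
\[
M^{-1}=Z(Z^TAZ)^{-1}Z^T+(I-P_0)\sum_iR_i^T(R_iAR_i^T)^{-1}R_i(I-P_0^T).
\]
The choices $V_0=\{0\}$, $G$ and $V_G$ give AS, AS-NK and AS-SNK. By AMS we mean the additive operator of \cite{HX},
\[
M^{-1}=\diag(A)^{-1}+\Pi(\widetilde L+\gamma\widetilde Q)^{-1}\Pi^T+\gamma^{-1}\nabla L^{-1}\nabla^T,
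\]
where $\widetilde L$ and $\widetilde Q$ are the Laplace and mass matrices on $S^3$, $L$ is the Laplace matrix on $S$, and $\nabla$ is the gradient matrix. Put $m(u)=(Mu,u)$. The fictitious space lemma in its sharp form \cite{GO} gives, for the Schwarz methods and for AMS respectively,
\begin{align}
m(u)&=a(P_0u)+\min\Big\{\sum_ia(u_i):\ u_i\in V_i,\ u-\sum_iu_i\in V_0\Big\},\label{eq:mAS}\\
m(u)&\asymp\min\big\{\|h^{-1}\tilde v\|^2+\|z\|_{H^1}^2+\gamma\|\nabla q\|^2:\ u=\tilde v+\Pi z+\nabla q\big\}.\label{eq:mAMS}
\end{align}
In \eqref{eq:mAMS} we used $(\diag(A)v,v)\asymp\|h^{-1}v\|^2$ and Friedrichs' inequality. The eigenvalues of $M^{-1}A$ are denoted by $\lambda_1\le\lambda_2\le\cdots$, and $\kappa=\lambda_{\max}/\lambda_1$. Each method solves exactly on some subspace, so $\lambda_{\max}\ge1$.

Finally we introduce the topological data. For $\omega=\Omega_i$ or $O_i$, let
\[
\cH(\omega)=\{v\in V(\omega):\curl v=0\}\,/\,\nabla S(\omega).
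\]
This is the simplicial cohomology group $H^1(\overline\omega,\overline\omega\cap\Gamma_D;\R)$, so it does not depend on the mesh. For each shape we fix a basis of the lattice of integral classes, represent it by fields on $\mathcal T_0$, and declare it orthonormal. We write $\eta_iy$ for the resulting representative of $y\in\cH_i:=\cH(\Omega_i)$, and $\zeta_iy$ for that of $y\in\cH(O_i)$.

\begin{definition}[Mayer--Vietoris matrix]
On $\cH=\bigoplus_i\cH_i$ define the integer matrix $B$ by
\[
(By)_i=y_i|_{O_i}-y_{i+1}|_{O_i}\in\cH(O_i),\qquad1\le i<N.
\]
The \emph{interior classes} $\cZ_i\subset\cH_i$ are those which restrict to zero on the adjacent overlaps. The \emph{voltage classes} $\cE_i\subset\cH_i$ are those represented by the gradient of a function in $H^1(\Omega_i)$. We put $\cZ=\bigoplus_i\cZ_i$ and $\cE=\bigoplus_i\cE_i$.
\end{definition}

The potential of a voltage class is constant on each component of $\overline{\Omega_i}\cap\Gamma_D$. Hence $\cE_i=0$ exactly when this set is connected. The blocks of $B$ range over a finite set, so $\|B\|\lesssim1$, $\dim\cH\lesssim N$, and
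\begin{equation}
\label{eq:oneblock}
\dist(y,\cZ_i)\lesssim|By|\qquad\text{for }y\in\cH_i\subset\cH .
\end{equation}

\section{The spectrum of the preconditioned operators}
\label{sec:spectrum}

We first show that prescribing the class of a field in every subdomain costs an energy of order $|By|^2+\gamma|y|^2$. We then show that each preconditioner differs from $A$, up to constants, only by giving unit weight to some of these classes.

\subsection{The energy of the local classes}

\begin{lemma}[Reading off the classes]
\label{lem:X}
There are linear maps $X_i\colon L^2(\Omega_i^\circ)^3\to\cH_i$ with
\[
|X_iv|\lesssim\|v\|_{\Omega_i^\circ},\qquad X_i\eta_iy=y,\qquad X_iG_0=0,\qquad X_iG\subset\cE_i .
\]
Every $v\in V(\Omega_i)$ can be written as
\begin{equation}
\label{eq:local}
v=\nabla q_i+\eta_iX_iv+r_i,\qquad q_i\in S(\Omega_i),\qquad\|r_i\|_{\curl,\Omega_i}\lesssim\|\curl v\|_{\Omega_i}.
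\end{equation}
\end{lemma}

\begin{proof}
The gradients of $H^1(\Omega_i^\circ)$ functions vanishing on $\Gamma_D$ form a closed subspace of $L^2(\Omega_i^\circ)^3$. If $\eta_iy$ lies in this subspace, its potential is piecewise linear, so $y$ restricts to the zero class on the core. By (A1), $\overline{\Omega_i}$ deformation retracts onto the closed core, compatibly with $\Gamma_D$. Hence $y=0$. There is therefore a bounded map $\widehat X_i$ which annihilates this subspace and satisfies $\widehat X_i\eta_i=I$.

Let $\Lambda_iv$ be the vector of circulations of $v$ along the loops of (A2), each averaged over small translations of the loop. The map $\Lambda_i$ is bounded on $L^2$. It vanishes on $G$, because a member of $G$ is a true gradient near the loops. Also $\Lambda_i\eta_iy=0$ if and only if $y\in\cE_i$. Let $\pi_i$ be the orthogonal projection onto $\cE_i$, and choose a matrix $F_i$ with $F_i\Lambda_i\eta_i=I-\pi_i$. Then $X_i=\pi_i\widehat X_i+F_i\Lambda_i$ has the four properties. It is chosen once for each shape, independently of $h$.

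Lemma~\ref{lem:poincare} gives $v=\nabla q_i+\eta_iy+r$ with $\|r\|_{\curl}\lesssim\|\curl v\|$. Then $X_iv=y+X_ir$, and \eqref{eq:local} holds with $r_i=r-\eta_iX_ir$.
\end{proof}

Put $Xv=(X_iv)_i$. On $\Omega_i^\circ$ the field $D_jv$ equals $v$ if $j=i$ and vanishes otherwise. Thus
\begin{equation}
\label{eq:Xprops}
|Xv|\lesssim\|v\|,\qquad XV_i\subset\cH_i,\qquad XG_0=0,\qquad XV_G\subset\cE .
\end{equation}

\begin{lemma}[Gluing]
\label{lem:glue}
For all $v\in V$,
\begin{equation}
\label{eq:glue}
|BXv|\lesssim\|\curl v\|,\qquad \min_{g\in G_0}\|v-g\|\lesssim\|\curl v\|+|Xv|.
\end{equation}
There is a linear map $Y\colon\cH\to V$ with
\begin{equation}
\label{eq:Y}
XY=I,\qquad Y\cH_i\subset V_i,\qquad\|Yy\|\lesssim|y|,\qquad\|\curl Yy\|\lesssim|By|.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the representations \eqref{eq:local} on $O_i$ gives
\[
\eta_iX_iv-\eta_{i+1}X_{i+1}v=\nabla(q_{i+1}-q_i)+(r_{i+1}-r_i).
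\]
So $r_{i+1}-r_i$ represents the class $(BXv)_i$. The class of a curl-free field on $O_i$ is bounded by its $L^2$ norm, by the argument used for $\widehat X_i$. Squaring and summing proves the first bound.

For the second, let $e_i=\eta_iX_iv+r_i$ and $q=I_h\sum_i\chi_iq_i\in S$. On the part of $\Omega_i$ outside the overlaps, $v-\nabla q=e_i$. On $O_i$,
\[
v-\nabla q=e_{i+1}-\nabla I_h\big(\chi_i(q_i-q_{i+1})\big),\qquad\nabla(q_i-q_{i+1})=e_{i+1}-e_i .
\]
By \eqref{eq:cutoff} and Friedrichs' inequality on $O_i$, we have $\|v-\nabla q\|^2\lesssim\sum_i\|e_i\|^2$, as required.

Given $y\in\cH$, there is a unique $\phi_i\in S(O_i)$ with $\eta_iy_i-\eta_{i+1}y_{i+1}=\nabla\phi_i+\zeta_i(By)_i$ on $O_i$, and $\|\phi_i\|_{H^1}\lesssim|y_i|+|y_{i+1}|$. Set $Yy=\eta_iy_i$ on the part of $\Omega_i$ outside the overlaps, and
\[
Yy=\eta_{i+1}y_{i+1}+\nabla I_h(\chi_i\phi_i)+D_i\zeta_i(By)_i\qquad\text{on }O_i .
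\]
The tangential traces match, because $\chi_i$ equals $1$ at the left end of $O_i$ and $0$ at the right end. Only the last term has a curl. Now \eqref{eq:Y} follows from the construction and \eqref{eq:cutoff}.
\end{proof}

In particular, $X$ maps the curl-free fields in $V$ onto $\ker B$, with kernel $G_0$. Thus $\ker B=0$ means that every curl-free field is the gradient of a function in $S$.

\subsection{Two-sided bounds for all eigenvalues}

To each method we attach the space $\cW$ of classes which it does not see:
\begin{equation}
\label{eq:W}
\cW=\cH\ \text{ for AMS},\qquad\cW=\cZ^\perp\ \text{ for AS},\qquad\cW=(\cZ+\cE)^\perp\ \text{ for AS-SNK}.
\end{equation}
Let $P$ be the orthogonal projection onto $\cW$. It is block diagonal.

\begin{lemma}[Continuity]
\label{lem:cont}
For the three methods in \eqref{eq:W}, $a(u)+|PXu|^2\lesssim m(u)$. The same holds for AS-NK with the projection $P$ of AS-SNK.
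\end{lemma}

\begin{proof}
For a Schwarz method, let $u_i$ be admissible in \eqref{eq:mAS}. Then
\[
a(u)=a(P_0u)+a\Big((I-P_0)\sum_iu_i\Big)\le a(P_0u)+2\sum_ia(u_i).
\]
By \eqref{eq:Xprops}, $PX$ vanishes on $V_0$ and the vectors $Xu_i$ lie in different blocks. Using \eqref{eq:oneblock} and \eqref{eq:glue},
\begin{equation}
\label{eq:sumblocks}
|PXu|^2=\Big|\sum_iPXu_i\Big|^2\le\sum_i\dist(Xu_i,\cZ_i)^2\lesssim\sum_i|BXu_i|^2\lesssim\sum_ia(u_i).
\end{equation}
For AMS, let $u=\tilde v+\Pi z+\nabla q$. An inverse inequality and the bound $\|\Pi z\|_{\curl}\lesssim\|z\|_{H^1}$ on $S^3$ control $a(u)$ by the quantity minimised in \eqref{eq:mAMS}. Moreover $|Xu|\lesssim\|\tilde v\|+\|z\|$, because $X\nabla q=0$.
\end{proof}

\begin{lemma}[Stable decomposition]
\label{lem:stable}
For the three methods in \eqref{eq:W}, $m(u)\lesssim a(u)+|PXu|^2$. The same holds for AS-NK with the projection $P$ of AS.
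\end{lemma}

\begin{proof}
Let $\rho^2=a(u)+|PXu|^2$. Working block by block, write $Xu=PXu+y'+y''$ with $y'\in\cZ$, $y''\in\cE$ and $|y'|\lesssim|Xu|$. Here $y''=0$ for AS, and $y'=y''=0$ for AMS. By \eqref{eq:Y}, the fields $c_i=Yy_i'\in V_i$ are curl-free, and
\[
\sum_ia(c_i)\lesssim\gamma|Xu|^2\lesssim\rho^2 .
\]
The field $u'=u-\sum_ic_i$ satisfies $\curl u'=\curl u$, $\|u'\|\lesssim\|u\|$ and $Xu'=PXu+y''$.

\emph{AS-SNK.} Apply \eqref{eq:local} to $u'$. On $\Omega_i$ the field $\nabla q_i+\eta_iy_i''$ is the restriction of a member of $G$. Hence the fields
\[
u_i=c_i+D_i\big(\eta_i(PXu)_i+r_i\big)
\]
satisfy $u-\sum_iu_i\in V_G$. By \eqref{eq:cutoff}, $\sum_ia(u_i)\lesssim\rho^2$. Since $a(P_0u)\le a(u)$, the claim follows.

\emph{AS and AS-NK.} Let $\nabla q$ be the $L^2$ projection of $u'$ onto $G_0$, and let $w=u'-\nabla q$. Then $\gamma\|\nabla q\|^2\lesssim\rho^2$, and $\|w\|_{\curl}\lesssim\rho$ by \eqref{eq:glue}. The fields
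\[
u_i=c_i+D_iw+\nabla I_h(\chi_iq)
\]
sum to $u$, so they are admissible for any coarse space. By \eqref{eq:cutoff} and Friedrichs' inequality, $\sum_ia(u_i)\lesssim\rho^2$.

\emph{AMS.} With $q$ and $w$ defined in the same way, $u=\nabla q+\sum_iD_iw$. Apply Lemma~\ref{lem:regular} to each $D_iw$ and add the decompositions. This bounds the right-hand side of \eqref{eq:mAMS} by a multiple of $\|w\|_{\curl}^2+\gamma\|\nabla q\|^2\lesssim\rho^2$.
\end{proof}

\begin{theorem}[Spectrum of the preconditioned operators]
\label{thm:spectrum}
On a perforated beam, let $M$ be AMS, AS or AS-SNK, with $\cW$ as in \eqref{eq:W}. If $\cE=0$, we also allow AS-NK, with $\cW=\cZ^\perp$. Let $n=\dim\cW$, and let $t_1\ge\dots\ge t_n$ be the eigenvalues of $P(B^TB+\gamma I)^{-1}P$ on $\cW$. Then
\[
\lambda_k\asymp1/t_k\quad(k\le n),\qquad\lambda_k\asymp1\quad(k>n).
\]
For AMS and AS, and for all four methods if $\cE=0$, this reads
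\begin{equation}
\label{eq:main}
\lambda_k\asymp\gamma+\sigma_k^2\qquad(k\le n),
\end{equation}
where $0\le\sigma_1\le\dots\le\sigma_n$ are the singular values of $B$ restricted to $\cW$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:cont} and~\ref{lem:stable}, $M\asymp A+X^TPX$ as quadratic forms. By the min--max principle, $1/\lambda_k$ is comparable to the $k$th largest eigenvalue of $I+A^{-1}X^TPX$. The non-zero eigenvalues of $A^{-1}X^TPX$ are those of $PXA^{-1}X^TP$ on $\cW$.

Since $X$ is onto, $(XA^{-1}X^T)^{-1}$ is the matrix of the form $y\mapsto\min\{a(v):Xv=y\}$. This minimum is $\gtrsim|By|^2+\gamma|y|^2$ by \eqref{eq:Xprops} and \eqref{eq:glue}. The choice $v=Yy$ gives the reverse bound. Hence $XA^{-1}X^T\asymp(B^TB+\gamma I)^{-1}$. It follows that $1/\lambda_k\asymp1+t_k$ for $k\le n$, and that $\lambda_k\asymp1$ for $k>n$. Finally $t_k\gtrsim1$, because $\|B\|\lesssim1$ and $\gamma\le1$.

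In the cases covered by \eqref{eq:main} we have $\cW^\perp\subset\ker B$. So $\cW$ is invariant under $B^TB$, and $1/t_k=\gamma+\sigma_k^2$.
\end{proof}

Thus, if each subdomain has connected Dirichlet boundary, the split near-kernel changes no eigenvalue of the one-level method by more than a constant factor. The integrality of $B$ limits the combined effect of the small eigenvalues.

\begin{corollary}[Iteration count]
\label{cor:cg}
Let $d=\dim\ker B$ and $0<\epsilon<1$. On a perforated beam, with any of the four preconditioners, conjugate gradients in exact arithmetic reduce the energy error by the factor $\epsilon$ within
\[
C\big(N+d\log(1/\gamma)+\log(1/\epsilon)\big)
\]
steps. If $d=0$, then $\kappa\le C^N$. Here $C$ is independent of $N$, $h$, $\gamma$ and $\epsilon$.
\end{corollary}

\begin{proof}
All four methods satisfy $a(u)\lesssim m(u)\lesssim a(u)+|Xu|^2$. Let $\mu_1\le\dots\le\mu_b$ be the eigenvalues of $B^TB$ on the whole of $\cH$, so that $b\lesssim N$. The preceding proof gives $\lambda_{\max}\lesssim1$ and
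\begin{equation}
\label{eq:lowerall}
\lambda_k\gtrsim\gamma+\mu_k\quad(k\le b),\qquad\lambda_k\gtrsim1\quad(k>b).
\end{equation}
The product of the non-zero $\mu_k$ is, up to sign, a coefficient of the characteristic polynomial of an integer matrix. It is therefore at least $1$, and
\[
\prod_{k\le b}\frac{\lambda_{\max}}{\lambda_k}\le C^N\gamma^{-d}.
\]
This gives the bound on $\kappa$. It also bounds the polynomial $\prod_{k\le b}(1-t/\lambda_k)$ on $[0,\lambda_{\max}]$. Multiply this polynomial by the Chebyshev polynomial of degree $j$, normalised to $1$ at $0$, for a fixed interval containing the remaining eigenvalues. The product has degree $b+j$ and is at most $2C^N\gamma^{-d}\vartheta^j$ on the spectrum, with a fixed $\vartheta<1$. The optimality of conjugate gradients completes the proof.
\end{proof}

\subsection{The size of the GenEO coarse space}

Let $G_i=R_iG$, and let $\xi_i$ be the projection of $V(\Omega_i)$ onto $G_i$ which is orthogonal for the form $a(R_i^T\,\cdot)$. The eigenproblem of \cite[Section~3.2]{BDNT} has the Rayleigh quotient
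\begin{equation}
\label{eq:gevp}
\frac{a\big(D_i(I-\xi_i)v\big)}{\|\curl v\|_{\Omega_i}^2+\gamma\|v\|_{\Omega_i}^2},\qquad v\in V(\Omega_i).
\end{equation}
The eigenvectors whose eigenvalues exceed a threshold $\tau$ are used to enrich $V_G$.

\begin{theorem}[Number of GenEO vectors]
\label{thm:geneo}
On a perforated beam, \eqref{eq:gevp} has at least $\dim\cH_i/(\cE_i+\cZ_i)$ eigenvalues that are $\gtrsim1/\gamma$. It has at most $\dim\cH_i/\cE_i$ eigenvalues above a number $\tau_i$, which depends on the mesh in and next to $\Omega_i$ but not on $\gamma$. Hence, if $\cZ_i\subset\cE_i$, $\tau\ge\tau_i$ and $\gamma\tau$ is small enough, exactly $\dim\cH_i/\cE_i$ eigenvectors are selected.
\end{theorem}

\begin{proof}
Let $y\in\cH_i$ be orthogonal to $\cE_i+\cZ_i$, let $v=\eta_iy$, and put $u=D_i(I-\xi_i)v\in V_i$. Then $X_iu\in y+\cE_i$. By \eqref{eq:oneblock} and \eqref{eq:glue},
\[
|y|\le\dist(X_iu,\cZ_i)\lesssim\|\curl u\|.
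\]
The denominator of \eqref{eq:gevp} is $\lesssim\gamma|y|^2$. The min--max principle gives the first claim.

Next we show that $\xi_i$ is bounded uniformly in $\gamma$ on a fixed mesh. Identify $V(\Omega_i)$ with $V_i$ through $R_i^T$. Split $G_i$ into its curl-free members $G'$ and their $L^2$-orthogonal complement $G''$. This splitting is $a$-orthogonal for every $\gamma$. The $a$-orthogonal projection onto $G'$ is the $L^2$ projection. On $G''$ the quantity $\|\curl\cdot\|$ is a norm, and the projection $\xi''$ onto $G''$ satisfies $\|\curl\xi''r\|^2\le a(r)\le\|r\|_{\curl}^2$. This proves the uniform bound.

The fields $v$ with $X_iv\in\cE_i$ form a subspace of codimension $\dim\cH_i/\cE_i$. For such $v$, \eqref{eq:local} gives $v-r_i\in G_i$, so $(I-\xi_i)v=(I-\xi_i)r_i$. The numerator of \eqref{eq:gevp} is then at most $\tau_i\|\curl v\|^2_{\Omega_i}$, with $\tau_i$ independent of $\gamma$.
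\end{proof}

\begin{remark}
\label{rem:G0}
If the coarse spaces and $\xi_i$ are built from $G_0$ instead of $G$, then Theorems~\ref{thm:spectrum} and~\ref{thm:geneo} hold with $\cE$ replaced by $\{0\}$, with the same proofs. In the present setting, the whole asymptotic advantage of AS-SNK over AS therefore comes from the nodal functions on $\Gamma_D$.
\end{remark}

\section{Weak scalability}
\label{sec:scaling}

\subsection{Periodic beams}

A family of perforated beams, indexed by $N$, is \emph{periodic} if $\Omega_2,\dots,\Omega_{N-1}$ are translates of one shape and the two end subdomains have fixed shapes. The interior rows of $B$ are then
\[
(By)_i=B^+y_i-B^-y_{i+1},
\]
where $B^+$ and $B^-$ are the restrictions to the right and left overlap.

\begin{definition}[Index]
Restrict the pencil $B^+-zB^-$ to the orthogonal complement of $\cZ_2$ in $\cH_2$, and let $\beta$ be the dimension of this space. Let $\Delta_1\mid\dots\mid\Delta_\beta$ be the invariant factors in its Smith normal form over $\mathbb C[z]$, with $\Delta_j=0$ beyond the rank. The \emph{index} $p$ is the highest multiplicity of a zero of $\Delta_\beta$ on the unit circle. We set $p=0$ if there is no such zero or if $\beta=0$, and $p=\infty$ if $\Delta_\beta=0$.
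\end{definition}

The index depends only on the topology of one period.

\begin{theorem}[Scaling law]
\label{thm:periodic}
Consider a periodic family of index $p$. Let $M$ be AS; or AS-NK or AS-SNK, if $\cE=0$; or AMS, if $\cZ=0$. There is $k_*$, independent of $N$, $h$ and $\gamma$, such that
\begin{align*}
\lambda_k&\asymp\gamma+\min\{1,k/N\}^{2p}&&\text{for }k\ge k_*,&&\text{if }p<\infty,\\
\lambda_k&\asymp\gamma&&\text{for }k\le N-k_*,&&\text{if }p=\infty .
\end{align*}
\end{theorem}

\begin{proof}
In each case \eqref{eq:main} holds with $\cW=\cZ^\perp$. If $\beta=0$, then $n\lesssim1$ and there is nothing more to prove. Otherwise $n\asymp N$, so the claim for $k>n$ follows from Theorem~\ref{thm:spectrum}.

Let $\nu(t)$ be the number of $k$ with $\sigma_k\le t$. By deleting and adding a bounded number of rows and columns, we turn $B|_{\cW}$ into a block circulant matrix with $N-2$ blocks. By interlacing, this changes $\nu(t)$ by a bounded amount. The singular values of the circulant matrix are those of $B^+-e^{\mathrm i\theta}B^-$ at the points $\theta=2\pi j/(N-2)$.

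The outer factors in the Smith form are boundedly invertible on the unit circle, and each $\Delta_j$ divides $\Delta_\beta$. So the smallest singular value $f(\theta)$ of $B^+-e^{\mathrm i\theta}B^-$ satisfies $f(\theta)\asymp|\Delta_\beta(e^{\mathrm i\theta})|$.

If $p=\infty$, then $f=0$ and $\nu(0)\ge N-C$. If $p=0$, then $f\gtrsim1$, so all but boundedly many $\sigma_k$ are $\asymp1$. Let $1\le p<\infty$ and $0\le t\lesssim1$. The set $\{f\le t\}$ contains an arc of length $\gtrsim t^{1/p}$, and is covered by boundedly many arcs of length $\lesssim t^{1/p}$. Hence
\[
cNt^{1/p}-C\le\nu(t)\le CNt^{1/p}+C .
\]
Since $\nu(\sigma_k)\ge k$, we get $\sigma_k\gtrsim(k/N)^p$ for $k\ge2C$. Since $\nu(t)<k$ for $t<\sigma_k$, we get
\begin{equation}
\label{eq:sigmaupper}
\sigma_k\lesssim(k/N)^p\qquad\text{for all }k\le n .
\end{equation}
Inserting these bounds in \eqref{eq:main} completes the proof.
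\end{proof}

The index also decides how much enrichment is necessary, however the added vectors are chosen.

\begin{corollary}[Minimal enrichment]
\label{cor:enrich}
Consider a periodic family with $\cE=0$, and the coarse space $V_G+V'$, where $\dim V'=j$. If $1\le p<\infty$, then
\[
\kappa\gtrsim\Big(\gamma+\big((j+1)/N\big)^{2p}\Big)^{-1}.
\]
If $p=\infty$ and $j<N-k_*$, then $\kappa\gtrsim1/\gamma$. If $p=0$, there is a space $V'$ of dimension at most $k_*$ for which $\kappa\lesssim1$.
\end{corollary}

\begin{proof}
Let $p\ge1$. We may assume $j<n$, since otherwise the first claim is trivial and the second is void. In the span of the first $j+1$ right singular vectors of $B|_{\cW}$, choose a unit vector $y$ orthogonal to $PXV'$. Let $u=Yy$. For any $u_i$ admissible in \eqref{eq:mAS}, the estimate in \eqref{eq:sumblocks} gives
\[
1=y\cdot Xu=y\cdot\sum_iPXu_i\lesssim\Big(\sum_ia(u_i)\Big)^{1/2}.
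\]
Hence $\lambda_1\le a(u)/m(u)\lesssim\gamma+\sigma_{j+1}^2$. Now use \eqref{eq:sigmaupper} if $p<\infty$, and $\sigma_{j+1}=0$ if $p=\infty$.

If $p=0$, let $\cW_0$ be spanned by the first $\min\{k_*,n\}$ right singular vectors, and take $V'=Y\cW_0$. Given $u$, let $y$ be the component of $Xu$ in $\cW_0$ and put $u'=u-Yy$. Then $|By|\le|BXu|$ and $|y|\le|Xu|$, so $a(u')\lesssim a(u)$. The remaining singular values are $\gtrsim1$, so $|PXu'|\lesssim|BXu|\lesssim\|\curl u\|$. The decomposition of $u'$ from Lemma~\ref{lem:stable} is admissible for $u$, and gives $m(u)\lesssim a(u)$. The first estimate in the proof of Lemma~\ref{lem:cont} gives $a(u)\le2m(u)$ for every coarse space.
\end{proof}

On a fixed periodic mesh and with $\tau\ge\max_i\tau_i$, GenEO adds $O(N)$ vectors, by Theorem~\ref{thm:geneo}. When $\cE=0$, this order is therefore necessary for robustness in $N$ and $\gamma$ exactly when $p\ge1$.

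\subsection{Holes with a single boundary condition}

\begin{theorem}[One kind of hole]
\label{thm:single}
Let $\Omega$ be a perforated beam.
\begin{enumerate}
\item If $\Gamma_D=\partial\Omega$, then $\cH=\cE$, and AS-SNK has $\kappa\lesssim1$.
\item Suppose that $\Gamma_D=\partial\Omega$, or that $\Omega$ lies in an axis-parallel box $Q$ of fixed cross-section and $\Gamma_D=\partial\Omega\cap\partial Q$. Then every non-zero singular value of $B$ is $\gtrsim1/N$. Consequently a periodic family of such beams has index $0$, $1$ or $\infty$. If $\ker B=0$, all four methods have $\kappa\lesssim\min\{\gamma^{-1},N^2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Gamma_D=\partial\Omega$, a curl-free field in $V(\Omega_i)$ extends by zero to a curl-free field on the whole slab that defines $\Omega_i$. The slab is convex, so the field is a gradient. Thus $\cH=\cE$, and $\cW=0$ for AS-SNK. This proves the first part.

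For the second part, let $K=\R^3\setminus\Omega$ in the first case, and let $K$ be the closure of $Q\setminus\overline\Omega$ in the second. Let $K_i$ be the part of $K$ in the closed slab of $\Omega_i$. Form a graph whose vertices are the components of the sets $K_i$, and whose edges are the components of the sections $K\cap\{x_1=s_i\}$, oriented from left to right. It has $O(N)$ vertices and bounded degree. By the Cauchy--Schwarz inequality along paths, the non-zero singular values of its incidence matrix are $\gtrsim1/N$. We must show that
\begin{equation}
\label{eq:gap}
\dist(y,\ker B)\lesssim N|By|.
\end{equation}

\emph{Dirichlet holes.} By the first paragraph, a class in $\cH_i$ is given by the values of a potential on the components of $K_i$, up to one additive constant. The same description holds on the overlaps. Represent $y$ by a function $\phi$ on the vertices. Choose the constants from left to right so that the differences of $\phi$ along the edges at each interface have mean zero. The vector of all these differences then has norm $\lesssim|By|$. So $\phi$ is within $CN|By|$ of a function which is constant on each component of the graph. That function represents an element of $\ker B$, and \eqref{eq:gap} follows.

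\emph{Neumann holes.} Let $Q_i$ be the part of $\overline Q$ in the closed slab of $\Omega_i$. Let $\Sigma_i$ be the union of the one or two end faces of $Q_i$ that cut through $Q$. Lefschetz duality \cite[Theorem~3.43]{Hatcher}, excision and the contractibility of $Q_i$ give
\[
\cH_i\cong H_2(Q_i,K_i\cup\Sigma_i)\cong H_1(K_i\cup\Sigma_i).
\]
The same argument in the cross-section gives $\cH(O_i)\cong\widetilde H_0(K\cap\{x_1=s_i\})$. So a class on $O_i$ is a flow of total zero on the edges at that interface. For holes away from the wall, it lists the circulations around the holes.

Under these dualities, restriction to the overlaps becomes, up to sign, the first map in the exact sequence
\[
H_1(K_i\cup\Sigma_i)\to H_0(K_i\cap\Sigma_i)\to H_0(K_i)\oplus H_0(\Sigma_i).
\]
Hence $\cH_i/\cZ_i$ is the space of pairs $(\phi_i^-,\phi_i^+)$ of flows on the left and right edges, each of total zero, which balance at every component of $K_i$. In these terms $(By)_i=\phi_i^+-\phi_{i+1}^-$.

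The flow $\phi=(\phi_i^+)_i$ on the graph therefore has divergence of norm $\lesssim|By|$. So it is within $CN|By|$ of a divergence-free flow. Such a flow has total zero at each interface, and hence comes from some $\bar y\in\ker B$. Then $\dist(y-\bar y,\cZ)\lesssim N|By|$. Since $\cZ\subset\ker B$, this gives \eqref{eq:gap}.

If $1\le p<\infty$, the proof of Theorem~\ref{thm:periodic} provides a singular value $\sigma_{k_*}\asymp N^{-p}$ for large $N$, so $p=1$. The bound on $\kappa$ follows from \eqref{eq:lowerall}.
\end{proof}

\subsection{Linked holes}

The reduction to a graph fails when both kinds of hole are present. A Dirichlet hole that winds around Neumann holes imposes a linear relation on their circulations, and any integer relation can be obtained in this way.

For an integer $r\times r$ matrix $T$, let $B_T$ be the block lower bidiagonal matrix with $N-1$ diagonal blocks $I$ and subdiagonal blocks $-T$.

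\begin{theorem}[Every integer recurrence occurs]
\label{thm:linked}
For every integer square matrix $T$ there is a periodic family of perforated beams with the following properties. Each beam is a box with Dirichlet wall and tubular holes, and each hole is entirely Dirichlet or entirely Neumann. We have $\cE=\cZ=\ker B=0$, and all four preconditioners satisfy
\[
\kappa\asymp\min\{\gamma^{-1},\|B_T^{-1}\|^2\}.
\]
The index is the size of the largest Jordan block of $T$ with an eigenvalue of modulus one, or $0$ if there is none. In particular, each of the laws
\[
\kappa\asymp\min\{\gamma^{-1},N^{2p}\}\quad(p=0,1,2,\dots),\qquad\kappa\asymp\min\{\gamma^{-1},4^N\}
\]
holds for some periodic family.
\end{theorem}

\begin{proof}
Start from a box with equally spaced interfaces and a Dirichlet condition on the wall. At each interface remove $r$ thin rectangular rings lying in distinct parallel planes, and impose the Neumann condition on them. Each ring crosses the slab $|x_1-s_i|\le2\delta$ in two straight bars and closes just inside the two adjacent cores.

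An interior subdomain is now a box $\Omega_i'$ from which $r$ U-shaped tubes have been removed at each end. Its first homology is freely generated by the meridians $\alpha_1,\dots,\alpha_r$ of the left tubes and $\alpha_1',\dots,\alpha_r'$ of the right tubes. We orient the meridians consistently along each ring. Loops in the wall are null-homologous, because the middle cross-section meets no tube.

For $j=1,\dots,r$, choose an arc in the core, with both ends on the wall, which represents
\begin{equation}
\label{eq:arc}
\alpha_j'-\sum_kT_{jk}\alpha_k
\end{equation}
when closed along the wall. By general position in three dimensions, the arcs can be taken simple, disjoint and made of axis-parallel segments. Remove thin square tubes around them, and impose the Dirichlet condition there. Use the same arcs in every interior subdomain. In $\Omega_1$ use arcs representing the $\alpha_j'$, and in $\Omega_N$ use none. With a fine periodic base mesh, (A1)--(A3) hold.

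The Dirichlet boundary of each subdomain is connected, so $\cE=0$. Let $U_i$ be the union of the wall of $\Omega_i'$ and the solid Dirichlet tubes. By excision, $\cH_i=H^1(\overline{\Omega_i'},U_i)$. Since $U_i$ is connected, this is the kernel of $H^1(\overline{\Omega_i'})\to H^1(U_i)$. A class in $H^1(\overline{\Omega_i'})$ is given by its circulations $y,y'\in\R^r$ along the left and right meridians. By \eqref{eq:arc}, it lies in the kernel exactly when $y'=Ty$. So $\cH_i\cong\R^r$ through the coordinate $y$. In the same way $\cH_1=0$ and $\cH_N\cong\R^r$.

A class on an overlap is determined by its circulations around the $2r$ bars, and the two bars of a ring carry the same information. Therefore $\cZ=0$, and in these coordinates
\[
|By|^2\asymp|y_2|^2+\sum_{i=2}^{N-1}|y_{i+1}-Ty_i|^2=|B_Ty|^2 .
\]
Thus $\ker B=0$ and $\sigma_1\asymp\|B_T^{-1}\|^{-1}$. The formula for $\kappa$ follows from \eqref{eq:main}. The pencil is $T-zI$ followed by a fixed injective map. Its last invariant factor is the minimal polynomial of $T$, which identifies the index.

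The blocks of $B_T^{-1}$ are $T^{i-j}$ for $i\ge j$, so $\|B_T^{-1}\|\le\sum_{k\le N-2}\|T^k\|$. For $T=(0)$ the norm is $1$. For $T=(2)$ it lies between $2^{N-2}$ and $2^{N-1}$. Finally, let $T$ be the Jordan block of size $p$ with eigenvalue $1$. The upper bound is then $\lesssim N^p$. All entries of $B_T^{-1}$ are non-negative, and their sum is at least
\[
\sum_{k\le N-2}(N-1-k)\binom{k}{p-1}\gtrsim N^{p+1}
\]
for large $N$. Testing with the vector of ones gives $\|B_T^{-1}\|\gtrsim N^p$.
\end{proof}

For $T=(2)$ the beam is a cascade of transformers with ratio $2:1$, with one Neumann ring and one Dirichlet tube per period. Omitting the Dirichlet tubes gives the pencil $(y,y')\mapsto y'-zy$, of index $\infty$.

\subsection{Comparison with the published experiments}

Let $\Omega=(0,\ell)\times\Sigma$ be a straight beam with equally spaced interfaces, Dirichlet end faces, and lateral conditions independent of $x_1$. Then $\cH_1=\cH_N=0$ and $\cZ=0$, and each interior $\cH_i$ is the relative cohomology of the cross-section. The matrix $B$ consists of $\dim\cH_2$ copies of the $(N-1)\times(N-2)$ difference matrix, whose singular values are $2\sin\frac{k\pi}{2N-2}$. Put $\kappa_N=\min\{\gamma^{-1},N^2\}$. Table~\ref{tab:compare} sets the conclusions of Theorems~\ref{thm:spectrum} and~\ref{thm:geneo} beside the results in \cite[Tables~1 and~2]{BDNT}.

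\begin{table}[ht]
\centering\small
\caption{Orders of $\kappa$ and GenEO sizes proved for straight beams, and the results of \cite{BDNT} for $\gamma=10^{-3}$. Iteration counts are for $N=8$ and $N=256$. The proved GenEO sizes assume a large enough threshold and small $\gamma$.}
\label{tab:compare}
\medskip
\begin{tabular}{l|cc|ccc|ccc}
&\multicolumn{2}{c|}{dimension}&\multicolumn{3}{c|}{proved}&\multicolumn{3}{c}{reported}\\
&$\cH_2$&$\cE_2$&AS&SNK&GenEO&AS&SNK&GenEO\\\hline
no holes, Dirichlet&0&0&$1$&$1$&0&12, 14&14, 15&0\\
two Neumann faces&1&1&$\kappa_N$&$1$&0&20, 231&15, 18&0\\
four Dirichlet tunnels&4&4&$\kappa_N$&$1$&0&24, 58&14, 15&0\\
four Neumann tunnels&3&0&$\kappa_N$&$\kappa_N$&$3(N-2)$&37, 557&36, 554&$3(N-2)$
\end{tabular}
\end{table}

The GenEO sizes agree in all four rows, as does the success or failure of AS-SNK. With Neumann holes, \cite{BDNT} reports AS-SNK counts of $36$, $62$, $109$, $202$, $383$ for $N=8,\dots,128$. For $N=256$ the counts are $45$, $144$, $444$ at $\gamma=1$, $10^{-1}$, $10^{-2}$. Both sequences grow roughly like $\sqrt{\kappa_N}$.

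Three qualifications are needed. The perforated beam of \cite{BDNT} has transverse holes as well as four tunnels, and the last two rows omit them. An iteration count for one right-hand side can grow more slowly than $\sqrt\kappa$, as for AS in the third row. Finally, the library version of AMS \cite{KV} forms its nodal problems differently from the operator analysed here, and our theorem does not cover it. Indeed its counts stay bounded in the second configuration, where the additive operator has $\kappa\asymp\kappa_N$.

\section{Conclusions}
\label{sec:conclusions}

On a perforated beam, the small eigenvalues of these preconditioners come from local cohomology classes that almost fit together. AMS sees none of these classes, the subdomain solves see the interior ones, and the split near-kernel sees the voltage classes as well. The global kernel of the curl records only the classes that fit together exactly. Computing it, a remedy for AMS suggested in \cite{BDNT}, cannot be enough in general. In the straight beams above and in Theorem~\ref{thm:linked} that kernel is just $G_0$, while for small $\gamma$ the condition number can grow like $N^2$, like any higher even power, or exponentially.

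Our analysis is restricted to chains of subdomains and to constant coefficients. It does not treat decompositions with cross points, or coefficients of high contrast. For AS-SNK on periodic beams with $0\ne\cE\ne\cH$, Theorem~\ref{thm:spectrum} determines the spectrum, but we have not reduced its joint dependence on $N$ and $\gamma$ to a single index.

\begin{thebibliography}{99}\small

\bibitem{Aug} Y.~Augenstein, \emph{Maxwell's equations are universal for sparse linear algebra}, arXiv:2610.38913, 2026.

\bibitem{Bel} V.~Belevitch, \emph{Classical Network Theory}, Holden-Day, 1968.

\bibitem{BDKP} N.~Bootland, V.~Dolean, A.~Kyriakis, and J.~Pestana, \emph{Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices}, Electron. Trans. Numer. Anal., 55 (2022).

\bibitem{BDNT} N.~Bootland, V.~Dolean, F.~Nataf, and P.-H.~Tournier, \emph{A robust and adaptive GenEO-type domain decomposition preconditioner for $\mathbf H(\mathbf{curl})$ problems in three-dimensional general topologies}, arXiv:2311.18783, 2023, revised 2025.

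\bibitem{CG} G.~Ciaramella and M.~J.~Gander, \emph{Analysis of the parallel Schwarz method for growing chains of fixed-sized subdomains: Part I}, SIAM J. Numer. Anal., 55 (2017).

\bibitem{CD} M.~Costabel and M.~Dauge, \emph{Maxwell eigenmodes in product domains}, arXiv:1809.01509, 2018.

\bibitem{DKPZ} M.~Ding, R.~Kyng, M.~Probst Gutenberg, and P.~Zhang, \emph{Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets}, arXiv:2202.05011, 2022.

\bibitem{DTT} V.~Dolean, A.~Tonnoir, and P.-H.~Tournier, \emph{Modal analysis of a domain decomposition method for Maxwell's equations in a waveguide}, arXiv:2502.15548, 2025.

\bibitem{FG} P.~Fernandes and G.~Gilardi, \emph{Magnetostatic and electrostatic problems in inhomogeneous anisotropic media with irregular boundary and mixed boundary conditions}, Math. Models Methods Appl. Sci., 7 (1997).

\bibitem{GO} M.~Griebel and P.~Oswald, \emph{On the abstract theory of additive and multiplicative Schwarz algorithms}, Numer. Math., 70 (1995).

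\bibitem{Hatcher} A.~Hatcher, \emph{Algebraic Topology}, Cambridge University Press, 2002.

\bibitem{HP19} R.~Hiptmair and C.~Pechstein, \emph{Discrete regular decompositions of tetrahedral discrete 1-forms}, in Maxwell's Equations: Analysis and Numerics, De Gruyter, 2019.

\bibitem{HP20} R.~Hiptmair and C.~Pechstein, \emph{A review of regular decompositions of vector fields: continuous, discrete, and structure-preserving}, in Spectral and High Order Methods for Partial Differential Equations ICOSAHOM 2018, Springer, 2020.

\bibitem{HX} R.~Hiptmair and J.~Xu, \emph{Nodal auxiliary space preconditioning in $H(\mathrm{curl})$ and $H(\mathrm{div})$ spaces}, SIAM J. Numer. Anal., 45 (2007).

\bibitem{KV} T.~V.~Kolev and P.~S.~Vassilevski, \emph{Parallel auxiliary space AMG for $H(\mathrm{curl})$ problems}, J. Comput. Math., 27 (2009).

\bibitem{Licht} M.~W.~Licht, \emph{Smoothed projections and mixed boundary conditions}, Math. Comp., 88 (2019).

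\bibitem{Luck} W.~L\"uck, \emph{$L^2$-Invariants: Theory and Applications to Geometry and $K$-Theory}, Springer, 2002.

\bibitem{MZ} C.~Ma and Y.~Zhang, \emph{Multiscale model reduction and two-level Schwarz preconditioner for $H(\mathrm{curl})$ elliptic problems}, arXiv:2506.07381, 2025.

\bibitem{Man} T.~Mantuano, \emph{Discretization of Riemannian manifolds applied to the Hodge Laplacian}, Amer. J. Math., 130 (2008).

\bibitem{McG} J.~McGowan, \emph{The $p$-spectrum of the Laplacian on compact hyperbolic three manifolds}, Math. Ann., 297 (1993).

\bibitem{OZ} D.-S.~Oh and S.~Zhang, \emph{New analysis of overlapping Schwarz methods for vector field problems in three dimensions with generally shaped domains}, arXiv:2404.11986, 2024.

\bibitem{Rudd} C.~G.~Rudd, \emph{Stable isoperimetric ratios and the Hodge Laplacian of hyperbolic manifolds}, J. Topol., 16 (2023).

\bibitem{GenEO} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl, \emph{Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps}, Numer. Math., 126 (2014).

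\bibitem{WCJ} Y.~Wang, E.~T.~Chung, and L.~Jiang, \emph{Spectral gaps and low-energy modes for PDEs in anisotropic high-contrast media}, arXiv:2611.19235, 2026.

\end{thebibliography}

\end{document}
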